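# The complexity of recognizing latent class and topic models: two, three and four exchangeable observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table gives the joint distribution of $t$ exchangeable observations, such as the votes of $t$ interchangeable judges or $t$ words of a document. Is there a latent class, with any number of values, that makes the observations independent and identically distributed? For $t=2$ this asks whether a matrix is completely positive. That problem is known to be NP-hard, and its membership in NP has been an open question. This paper locates the problem for every $t$. For $t=2$ and $t=3$ it is equivalent, under nondeterministic polynomial-time reductions, to exact semidefinite feasibility. It is therefore NP-complete if and only if semidefinite feasibility is in NP. For every $t\ge4$ it is complete for the existential theory of the reals. The lower bounds come from hiding an unknown mixture, subject to arbitrary linear constraints, inside a fully observed table. The upper bound comes from a semidefinite certificate for moments of degree three. The constructions also keep track of the field containing the parameters. As a result, deciding whether a table of four votes comes from an exactly independent finite sample is equivalent to Hilbert's tenth problem over the rationals.

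## 1 Introduction

A latent class model explains agreement between observations by a common hidden cause. The smallest example has two interchangeable judges who each vote 0 or 1. Their table $M$ of vote probabilities has such an explanation exactly when

$$M_{01}^2\le M_{00}M_{11}.$$

This test is exact, and it does not require finding the classes or counting them. The subject of this paper is the cost of such a test when there are more labels and more judges.

With $n$ labels and $t$ judges, the table is a symmetric tensor of order $t$. It is explained by a latent class model if

$$M=\sum_k\lambda_k\,y_k^{\otimes t},\qquad \lambda_k\ge0,\quad y_k\in\mathbb R^n_{\ge0}.\tag{1}$$

After normalization, $\lambda_k$ is the prevalence of class $k$ and $y_k$ is the distribution of a vote in that class. The number of classes is unrestricted. Let $\mathrm{MIX}_t$ be the problem of deciding whether a rational symmetric tensor has the form (1). The order $t$ is fixed and $n$ is part of the input.

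The same problem arises in several places. Equation (1) is the Dawid–Skene model [1] with a shared confusion matrix. It describes the word co-occurrences of every topic model that draws words independently given the document [2]. It characterizes the finite exchangeable laws that have a de Finetti representation [3]. For $t=2$ it says that $M$ has a symmetric nonnegative factorization $BB^{\mathsf T}$.

Theorem 1 shows that a fully observed table is as hard to test as a bounded table known only through linear equations. Theorems 2 and 5 derive the lower bounds from this. Theorems 3 and 4 give the matching upper bound for $t\le3$. Table 1 collects the results.

| Observations | Lower bound | Upper bound |
|---|---|---|
| $t=2,3$ | NP-hard and SDP-hard | Nondeterministic reduction to SDP |
| $t\ge4$ | $\exists\mathbb R$-hard | In $\exists\mathbb R$ |

*Table 1. The complexity of $\mathrm{MIX}_t$. All lower bounds use deterministic polynomial-time many-one reductions.*

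### 1.1 Properties of the latent classes

For a subfield $F$ of $\mathbb R$, let $\mathrm{CP}_F$ be the set of tensors (1) in which all weights and coordinates lie in $F$. Thus $\mathrm{MIX}_t$ is the membership problem for the *completely positive* cone $\mathrm{CP}_{\mathbb R}$. Dividing a nonzero nonnegative table by the sum of its entries does not affect membership, so tables will not be normalized.

The case $F=\mathbb Q$ has a statistical meaning. A probability table is in $\mathrm{CP}_{\mathbb Q}$ exactly when it is the empirical table of a finite sample whose votes are exactly independent and identically distributed within each class. Empirical frequencies are rational, and conversely rational parameters give a sample after clearing denominators. Corrada-Emmanuel [4] used this rationality to detect dependence among three binary classifiers.

### 1.2 Definitions of the benchmark problems

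*SDP* is the following problem. Given rational symmetric matrices $A_i$ and rationals $b_i$, decide whether some $X\succeq0$ satisfies $\langle A_i,X\rangle=b_i$ for all $i$. It is not known to be in NP. If it is, then it is also in coNP [5]. Comparing numbers given by arithmetic circuits reduces to it [6].

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial systems. It contains NP and SDP, and it is contained in PSPACE [7].

A *nondeterministic reduction* guesses polynomially many bits and then computes an instance of the target problem in polynomial time. The input must be a yes-instance exactly when some guess gives a yes-instance. NP is closed under these reductions.

### 1.3 Previous work and related topics

Dickinson and Gijben [8] proved that $\mathrm{MIX}_2$ is NP-hard, even in an approximate form. Whether it is in NP is among the open problems collected by Berman, Dür and Shaked-Monderer [9]. They also ask whether rational matrices in $\mathrm{CP}_{\mathbb R}$ are in $\mathrm{CP}_{\mathbb Q}$. Dutour Sikirić, Schürmann and Vallentin [10] proved this for the interior of the cone.

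Stronger hardness is known when the number of classes is prescribed. Nonnegative matrix factorization can require irrational entries [11] and is $\exists\mathbb R$-complete [12]. Majumdar [13] proves $\exists\mathbb R$-completeness of symmetric factorization at fixed rank with affine side constraints. Those problems are nonconvex because of the rank bound. The cone studied here is convex.

On the algorithmic side, tensor methods recover the classes when they are linearly independent [14]. Nie [15] gives a hierarchy of semidefinite programs for general moment problems, with no polynomial bound on its size.

Several ingredients below are borrowed. Burer [16] showed how moment equations force linear and binary constraints on every term of (1). The fact that all proper marginals of a binary table leave just one interaction undetermined is classical [17]. Repeated squaring by $2\times2$ semidefinite constraints is also standard [5, 6].

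The closest relatives of Theorem 3 are the semidefinite description of quadratic moments on a ball by Sturm and Zhang [18], and the connection between local minima of cubics and semidefinite programming found by Ahmadi and Zhang [19].

## 2 Using a list of classes to certify a table

The obvious certificate for (1) lists the classes. By Carathéodory's theorem, at most $n^t$ are needed. Checking the list takes polynomially many arithmetic operations, so $\mathrm{MIX}_t$ is in $\exists\mathbb R$. Membership in NP would follow if the list could always be written with short rational numbers.

### 2.1 The drawbacks of certifying by listing

Allowing extra classes might seem to leave enough freedom to round the parameters. Theorem 2 shows that it does not. A rational table can force any prescribed real algebraic number into the field of its parameters. It can also have rational explanations, all of which are too long to write down.

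These examples defeat one kind of certificate. A statement about all certificates needs a reduction.

## 3 Hiding linear constraints in a fully observed table

Hard problems are easily written as linear equations on an unknown completely positive tensor. But an instance of $\mathrm{MIX}_t$ has no unknown entries. A reduction must write down every moment of a solution that it cannot compute. The first theorem removes this obstacle.

**Theorem 1.** *Fix $t\ge2$. From a finite system $\mathcal L$ of rational linear equations on symmetric tensors of order $t$, one can compute in polynomial time a rational symmetric tensor $M$ of order $t$ with the following property. For every subfield $F\subseteq\mathbb R$,*

$$M\in\mathrm{CP}_F\iff \mathcal L\text{ has a solution in }\mathrm{CP}_F\text{ with all entries at most }1.$$

*Such a solution can be computed in polynomial time from any rational decomposition of $M$.*

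*Sketch of the proof.* Zeros and linear relations in $M$ force the classes into groups indexed by the cube $\{0,1\}^{t+1}$. Moments of order $t$ cannot detect the parity of $t+1$ bits. So one unknown tensor can be added to the even groups and subtracted from the odd groups, and this is the only freedom. One group forces that tensor to be completely positive. The others impose the equations. ∎

**Theorem 2.** *For every $t\ge2$, $\mathrm{MIX}_t$ is NP-hard and SDP-hard under polynomial-time many-one reductions. In addition:*

*(a) For every real algebraic $\alpha$ there is a rational $M$ such that $M\in\mathrm{CP}_F$ if and only if $\alpha\in F$.*

*(b) For every $q$ there is an $M\in\mathrm{CP}_{\mathbb Q}$ of size polynomial in $q$ whose rational decompositions all have $2^{\Omega(q)}$ bits.*

*Sketch of the proof.* Splitting vectors into positive and negative parts makes the semidefinite cone a linear image of the completely positive cone. Repeated squaring turns any semidefinite program into a bounded one. Theorem 1 then applies. ∎

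## 4 A semidefinite certificate for two and three observations

For the converse reduction, the certificate specifies each class only approximately. A semidefinite program supplies the exact correction. This works because moments of degree three have a local semidefinite certificate.

**Theorem 3.** *Let $\delta=1/(36n^4)$. Let $\Lambda$ be a linear functional on real polynomials of degree at most three in $x_1,\dots,x_n$. Suppose that*

$$\Lambda\big((\delta\pm x_i)g^2\big)\ge0\quad\text{for all }i,\text{ both signs, and all affine }g.\tag{2}$$

*Then $\Lambda$ is integration against a nonnegative measure with finite support in $[-1,1]^n$.*

*Sketch of the proof.* Center and diagonalize the covariance. Condition (2) bounds each third moment by a small multiple of the product of its two smallest standard deviations. The third moments can then be produced by light atoms that use only part of the covariance. Symmetric atoms supply the rest. ∎

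Condition (2) consists of $2n$ linear matrix inequalities of order $n+1$. It holds for evaluation at any point of $[-\delta,\delta]^n$.

**Theorem 4.** *For $t\in\{2,3\}$, $\mathrm{MIX}_t$ has a nondeterministic polynomial-time reduction to SDP. Consequently the following are equivalent:*

1. *Recognizing completely positive matrices is in NP.*
2. *$\mathrm{MIX}_3$ is in NP.*
3. *SDP is in NP.*

*Sketch of the proof.* Some decomposition has all its nonzero coordinates within a doubly exponential range. Guess them in floating point with relative error $\delta$. Represent the error of each class by a functional satisfying (2). The binary exponents have polynomial length, and multiplication by the corresponding powers of two has a short semidefinite description. ∎

## 5 Polynomial systems inside four observations

With a fourth observation, the square of a quadratic polynomial becomes a moment. Setting that moment to zero imposes a nonlinear equation on every class.

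**Theorem 5.** *For every $t\ge4$, $\mathrm{MIX}_t$ is $\exists\mathbb R$-complete. For these $t$, deciding membership in $\mathrm{CP}_{\mathbb Q}$ is Turing equivalent to deciding whether an integer polynomial has a rational zero.*

*Sketch of the proof.* Apply Theorem 1 to the squares of a bounded quadratic system. Over the rationals, the irrationality of $\sqrt2$ allows an arbitrary system to be made bounded. ∎

## 6 Advantages and disadvantages of exact recognition

An exact test needs no assumption about the number of classes or their separation. The results above determine what that generality costs. Three observations are no harder than two, up to nondeterministic reductions. Four already express every polynomial feasibility problem.

The question of membership in NP is answered by an equivalence, not by an unconditional yes or no. A yes would put semidefinite feasibility in $\mathrm{NP}\cap\mathrm{coNP}$. A no would separate NP from PSPACE.

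The hard tables have many labels and satisfy exact linear relations. The lower bounds concern exact input, and they are not bounds on testing with sampling error. The shared vote distribution also matters. If each judge may have a separate one and the classes are unlimited, every probability table has an explanation.

## 7 Broader impacts

Conditional independence is often assumed when annotators or classifiers are evaluated without labels. This work describes worst-case limits on auditing that assumption. A table that passes the audit has some latent explanation, but its classes need not be the true labels.

---

# Supplement

## A Introduction

This supplement gives complete proofs of the five theorems, in order. Throughout, $t$ is fixed and $F$ is an arbitrary subfield of $\mathbb R$. No construction depends on $F$.

### A.1 Definitions of the tensors and their cones

A symmetric tensor $N$ of order $t$ is identified with a linear functional on forms of degree $t$, by the rule $y^{\otimes t}(p)=p(y)$. Its entry at a multiset $I=\{i_1,\dots,i_t\}$ is $N_I=N(y_{i_1}\cdots y_{i_t})$.

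A linear map $E$ acts by $(E_*N)(p)=N(p\circ E)$. In particular $E_*y^{\otimes t}=(Ey)^{\otimes t}$. The sum of the coordinates of a vector is written $\sigma$.

For a cone $K$, let $\mathrm{CP}_F(K)$ be the set of finite sums $\sum\lambda_ky_k^{\otimes t}$ with $\lambda_k\ge0$, $y_k\in K$, and all numbers in $F$. If $K$ is omitted, it is the nonnegative orthant.

### A.2 The quoted results

**Carathéodory's theorem.** Over an ordered field, a nonnegative combination of vectors in a space of dimension $m$ is a nonnegative combination of at most $m$ of them.

**The ball theorem** [7, 20]. For each degree bound there is a polynomial $p$ with the following property. If a system of rational polynomial equations and weak inequalities of that degree is written with $L$ bits and has a real solution, then it has one whose coordinates have absolute value at most $2^{2^{p(L)}}$.

**Bounded quadratic systems** [21]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$.

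Finite systems of linear equations and linear matrix inequalities are converted to SDP in the usual way, with block diagonal matrices and slack variables.

## B Theorem 1: hiding a linear system

The first lemma builds the groups of classes. Write $|\xi|$ for the number of ones in a binary string $\xi$.

**Lemma 1.** *For each $\xi\in\{0,1\}^{t+1}$, suppose we are given a rational symmetric tensor $C_\xi$ on $\mathbb R^D$ and a cone*

$$K_\xi=\{y\in\mathbb R^D_{\ge0}:G_\xi y\ge0\},$$

*with $G_\xi$ a rational matrix. One can compute in polynomial time a rational tensor $M$ such that $M\in\mathrm{CP}_F$ if and only if some symmetric tensor $N$ over $F$ satisfies*

$$C_\xi+(-1)^{|\xi|}N\in\mathrm{CP}_F(K_\xi)\quad\text{for every }\xi.\tag{3}$$

*Proof.* Let $B$ be a rational bound on the absolute values of all entries of the $G_\xi$. The new space has these blocks of coordinates:

- a block $y\in\mathbb R^D$;
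- a block $x_{i,b}\in\mathbb R^D$ for each $1\le i\le t+1$ and $b\in\{0,1\}$;
- a block $s_\eta$ for each $\eta\in\{0,1\}^{t+1}$, with one coordinate per row of $G_\eta$.

Let $E_\xi$ send $y$ to the vector with first block $y$ and

$$x_{i,b}=[\xi_i=b]\,y,\qquad s_\eta=G_\eta y+B\,\mathrm{dist}(\xi,\eta)\,\sigma(y)\mathbf 1.$$

Here dist is Hamming distance. If $y\ge0$, then $s_\eta\ge0$ for every $\eta\ne\xi$. So $E_\xi y\ge0$ exactly when $y\in K_\xi$. Define

$$M=\sum_\xi (E_\xi)_*C_\xi.$$

The map $E_\xi$ is affine in $\xi$. For any $N$, the entries of $(E_\xi)_*N$ are therefore polynomials of degree at most $t$ in $t+1$ bits. Each monomial misses a bit, so

$$\sum_\xi(-1)^{|\xi|}(E_\xi)_*N=0.$$

Adding this to the definition of $M$ shows that (3) implies $M\in\mathrm{CP}_F$.

Conversely, let $M=\sum_k\lambda_kv_k^{\otimes t}$ over $F$, with $\lambda_k>0$ and $v_k$ nonnegative and nonzero. Suppose $\ell,\ell'$ are linear forms such that, for each $\xi$, at least one of them vanishes on the range of $E_\xi$. Then

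$$0=M(\ell\ell'\sigma^{t-2})=\sum_k\lambda_k\,\ell(v_k)\ell'(v_k)\,\sigma(v_k)^{t-2}.\tag{4}$$

Taking $\ell=\ell'$ shows that every $v_k$ satisfies the linear relations common to all the ranges. These include

$$x_{i,0}+x_{i,1}=y,\qquad s_\eta=G_\eta y+B\sum_i\sigma(x_{i,1-\eta_i})\mathbf 1.$$

Next take $\ell=\sigma(x_{i,0})$ and $\ell'=\sigma(x_{i,1})$. All terms of (4) are nonnegative, so in each $v_k$ one of these two blocks is zero. It follows that $v_k=E_\xi y_k$ for some $\xi$ and some $y_k\in K_\xi\cap F^D$.

Let $P_\xi$ be the sum of $\lambda_ky_k^{\otimes t}$ over the terms belonging to $\xi$, and put $R_\xi=P_\xi-C_\xi$. Then $\sum_\xi(E_\xi)_*R_\xi=0$.

Fix $\xi$ and $i$. Read this tensor identity with one index in each of the $t$ blocks $x_{j,\xi_j}$, $j\ne i$. Only $\xi$ and its neighbor $\xi'$ across coordinate $i$ contribute, and they give $R_\xi+R_{\xi'}=0$. The cube is connected, so $R_\xi=(-1)^{|\xi|}R_0$. Thus $N=R_0$ satisfies (3). ∎

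The next lemma lets two groups fix chosen entries of $N$ while leaving the other entries free within a bound.

**Lemma 2.** *Let $\mathcal J$ be a family of sets of $t$ distinct coordinates of $\mathbb R^D$. Let rationals $\beta_J$, $J\in\mathcal J$, and $\rho>0$ be given. One can compute in polynomial time rational tensors $W^+,W^-$ such that, for every symmetric tensor $N$ over $F$:*

1. *If $W^++N$ and $W^--N$ are in $\mathrm{CP}_F$, then $N_J=\beta_J$ for all $J\in\mathcal J$.*
2. *The converse holds whenever all entries of $N$ have absolute value at most $\rho$.*

*Proof.* Let $\mathcal A$ be the set of nonnegative integer vectors with coordinate sum $t$. For $a\in\mathcal A$, take the Lagrange interpolation form

$$p_a(y)=\prod_{i=1}^D\frac1{a_i!}\prod_{j=0}^{a_i-1}\Big(y_i-\frac jt\sigma(y)\Big).$$

For $a'\in\mathcal A$ we have $p_a(a')=\prod_i\binom{a'_i}{a_i}$. This is 1 if $a'=a$ and 0 otherwise. Since $|\mathcal A|$ is the dimension of the space of symmetric tensors,

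$$N=\sum_{a\in\mathcal A}N(p_a)\,a^{\otimes t}.$$

If $a=\mathbf 1_J$ is an indicator vector, then $N(p_a)=N_J$. Each linear factor of $p_a$ has coefficient $\ell_1$-norm at most $D+1$. So the bound in part 2 gives $|N(p_a)|\le(D+1)^t\rho$.

Let $\mathcal A'$ be $\mathcal A$ with the vectors $\mathbf 1_J$, $J\in\mathcal J$, removed. Put

$$W^\pm=(D+1)^t\rho\sum_{a\in\mathcal A'}a^{\otimes t}\ \mp\ \sum_{J\in\mathcal J}\beta_J\mathbf 1_J^{\otimes t}.$$

The $J$ entry of $W^\pm\pm N$ is $\pm(N_J-\beta_J)$. Completely positive tensors have nonnegative entries, which proves part 1. Under the hypotheses of part 2, all coefficients of $W^\pm\pm N$ in the basis $a^{\otimes t}$ are nonnegative elements of $F$. ∎

A *product constraint* on a tensor $U$ is an equation $U(\ell_1\cdots\ell_t)=\beta$, where $\beta$ is rational and the linear forms $\ell_i$ have nonnegative rational coefficients.

**Lemma 3.** *From a list of product constraints one can compute in polynomial time a rational tensor $M$ with two properties. If $M\in\mathrm{CP}_F$, the constraints have a solution in $\mathrm{CP}_F$. If they have such a solution with all entries at most 1, then $M\in\mathrm{CP}_F$.*

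*Proof.* Call the original coordinates $u$. For the $j$th constraint $U(\ell_{j,1}\cdots\ell_{j,t})=\beta_j$, add a set $J_j$ of $t$ new coordinates $w_{j,1},\dots,w_{j,t}$. Let $P$ be the nonnegative matrix with rows $\ell_{j,i}$. Define

$$L(u,w)=(u,w-Pu),\qquad K=\{(u,w):u\ge0,\ w\ge Pu\}.$$

The cone $K$ lies in the orthant, and $L$ maps it bijectively onto the orthant.

Apply Lemma 2 to the sets $J_j$ with target values $(-1)^t\beta_j$. Take $\rho$ to be the $t$th power of the largest row $\ell_1$-norm of $L$. Then apply Lemma 1 to the following data.

| Group | $K_\xi$ | $C_\xi$ |
|---|---|---|
| $\xi=0$ | $\{u\ge0,\ w=0\}$ | $0$ |
| Other even $\xi$ | $K$ | $(L^{-1})_*W^+$ |
| Odd $\xi$ | $K$ | $(L^{-1})_*W^-$ |

For $\xi=0$, condition (3) says that $N$ is a tensor $U\in\mathrm{CP}_F$ on the $u$ coordinates, padded with zeros. For the other groups it says that $W^\pm\pm L_*N\in\mathrm{CP}_F$. For such a padded tensor,

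$$(L_*N)_{J_j}=(-1)^tU(\ell_{j,1}\cdots\ell_{j,t}).$$

If the entries of $U$ are at most 1, those of $L_*N$ have absolute value at most $\rho$. Both claims now follow from Lemma 2. ∎

**Proof of Theorem 1.** Let $Y$ be the unknown of $\mathcal L$, on coordinates $y_1,\dots,y_d$. For each multiset $I$ of $t$ indices, add coordinates $z_I$ and $z'_I$. Let $U$ be a tensor on the enlarged space whose $y$ block is $Y$. Write $\zeta_I=U(z_I^t)$ and $\zeta'_I=U((z'_I)^t)$.

First require every entry of $U$ that involves a new coordinate to vanish, except for the $\zeta_I$ and $\zeta'_I$. These are product constraints. Next require

$$U\Big(\prod_{i\in I}(y_i+z_I)\Big)=1,\qquad U\big((z_I+z'_I)^t\big)=1,$$

where the product counts multiplicities. Given the vanishing entries, these say that $\zeta_I=1-Y_I$ and $\zeta'_I=Y_I$.

Finally, consider an equation $\sum c_IY_I=b$ of $\mathcal L$. Split $c_I=c_I^+-c_I^-$ into nonnegative parts, and put

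$$\ell=\sum_I(c_I^+z'_I+c_I^-z_I),\qquad \tau=\sum_I(z_I+z'_I).$$

The equation is now equivalent to the product constraint $U(\ell\tau^{t-1})=b+\sum c_I^-$.

If $U\in\mathrm{CP}_F$ satisfies all these constraints, then its block $Y$ is in $\mathrm{CP}_F$ and solves $\mathcal L$. Also $Y_I\le1$, because $\zeta_I\ge0$. Conversely, any such $Y$ extends to a solution $U\in\mathrm{CP}_F$ with entries at most 1, by adding the diagonal entries $1-Y_I$ and $Y_I$. Lemma 3 gives the required $M$.

Every step has polynomial size because $t$ is fixed. Given a decomposition of $M$, the tensor $Y$ is a block of the partial sum $P_0$ in Lemma 1. This proves the last assertion of the theorem. ∎

## C Theorem 2: semidefinite programs as tables

**Lemma 4.** *From rational symmetric matrices $A_0,\dots,A_m$, one can compute in polynomial time a rational tensor $M$ such that $M\in\mathrm{CP}_F$ if and only if*

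$$A(x)=A_0+\sum_jx_jA_j\succeq0\quad\text{for some }x\in(F\cap[-1,1])^m.$$

*Such an $x$ can be computed in polynomial time from any rational decomposition of $M$.*

*Proof.* Append the diagonal entries $1\pm x_j$ to $A(x)$, and let $d$ be the resulting order. Put $R=1+\sum_{j=0}^m|\operatorname{tr}A_j|$. Every feasible $x$ has $\operatorname{tr}A(x)\le R$.

For a tensor $Y$ on coordinates $(y^+,y^-)\in\mathbb R^{2d}$, define

$$X(Y)_{ab}=dR\cdot Y\big((y_a^+-y_a^-)(y_b^+-y_b^-)\sigma^{t-2}\big).$$

Define $x_j(Y)$ by subtracting 1 from the entry of $X(Y)$ in the position of $1+x_j$. Apply Theorem 1 to the linear equations $X(Y)=A(x(Y))$.

If $Y\in\mathrm{CP}_F$, then $X(Y)\succeq0$. So a solution gives a feasible $x$ over $F$.

Conversely, let $x$ be feasible over $F$. Symmetric Gaussian elimination gives $A(x)=\sum\lambda_kv_kv_k^{\mathsf T}$ over $F$, with $\lambda_k\ge0$. Rescale so that $\|v_k\|_1=1$. Then $\|v_k\|_2^2\ge1/d$, so $\sum\lambda_k\le dR$. With $v_k^\pm$ the positive and negative parts of $v_k$, the tensor

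$$Y=\frac1{dR}\sum_k\lambda_k(v_k^+,v_k^-)^{\otimes t}$$

solves the equations and has entries at most 1. ∎

**Lemma 5.** *Let $\lambda\in\{2,1/2\}$ and let $e\ge0$ be an integer. The set*

$$R(\lambda,e)=\{(x,u):x\ge0,\ u\ge\lambda^ex\}$$

*is the projection of a system of $O(\log(e+2))$ linear matrix inequalities of constant size. The auxiliary variables can be given values $\lambda^jx$ with $0\le j\le e$. For every integer $e$, the relation $u=2^ex$ on real numbers is also a projection of $O(\log(|e|+2))$ such inequalities.*

*Proof.* The case $e=0$ is linear. A pair $(x,u)$ is in $R(\lambda,e+1)$ exactly when some $w$ has $(x,w)\in R(\lambda,e)$ and $u\ge\lambda w$. It is in $R(\lambda,2e)$ exactly when some $w$ has

$$(x,w)\in R(\lambda,e),\qquad\begin{pmatrix}u&w\\w&x\end{pmatrix}\succeq0.$$

In both cases $w=\lambda^ex$ is a valid choice, including when $x=0$. Following the binary digits of $e$ proves the first two claims.

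For $x\ge0$, the equality $u=\lambda^ex$ is the conjunction of $(x,u)\in R(\lambda,e)$ and $(u,x)\in R(1/\lambda,e)$. For general $x$, write it as a difference of two nonnegative variables and scale each. ∎

**Proof of Theorem 2.**

*SDP-hardness.* Consider $X\succeq0$ with $\langle A_i,X\rangle=b_i$. Apply the ball theorem after writing $X=VV^{\mathsf T}$. It gives a polynomially bounded $q$ such that a feasible instance has a solution with $1+\operatorname{tr}X\le2^{2^q}$. Form the system

$$X'\succeq0,\qquad\langle A_i,X'\rangle=b_i\tau,\qquad(1,\tau)\in R(1/2,2^q),$$

with all variables, including auxiliary ones, in $[-1,1]$.

A solution has $\tau>0$ and gives $X=X'/\tau$. Conversely, a solution $X$ with the stated trace bound gives $\tau=1/(1+\operatorname{tr}X)$ and $X'=\tau X$. Lemmas 4 and 5 complete the reduction.

*NP-hardness.* Start from the NP-complete problem of finding $x\in\{0,1\}^d$ with $Ax=b$. Use coordinates $(y_0,x,x')$ and, as in [16], impose

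$$Y(y_0^t)=1,\qquad Y(x_ix_i'y_0^{t-2})=0,\qquad Y(\ell^2y_0^{t-2})=0.$$

Here $\ell$ runs over the forms $x_i+x_i'-y_0$ and the rows of $Ax-by_0$.

A completely positive solution has a term of positive weight with $y_0>0$. On that term every $x_ix'_i$ and every $\ell$ vanishes, so $x/y_0$ is a binary solution. A binary solution gives $Y=(1,x,\mathbf 1-x)^{\otimes t}$. Apply Theorem 1.

*Part (a).* The rational case is trivial. Otherwise shift $\alpha$ by an integer into $(0,1)$. Let $f$ be its minimal polynomial, and let $[a,b]$ be a rational interval containing $\alpha$ and no other root. Seek a linear functional $\Lambda$ on $\mathbb R[T]/(f)$ with

$$\Lambda(1)=1,\qquad\Lambda(g^2)\ge0,\qquad\Lambda\big((T-a)(b-T)g^2\big)\ge0\quad\text{for all }g.$$

These are rational linear matrix inequalities in the unknowns $\Lambda(T^j)$, $1\le j<\deg f$.

The algebra is a product of copies of $\mathbb R$ and $\mathbb C$. In a complex factor every element and its negative are squares, so $\Lambda$ vanishes there. On the factor of a real root outside $[a,b]$, the two inequalities have opposite signs, so $\Lambda$ vanishes there too. The only solution is evaluation at $\alpha$. Its coordinates $\alpha^j$ lie in $[0,1]$, and they lie in $F$ exactly when $\alpha$ does. Apply Lemma 4.

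*Part (b).* Apply Lemma 4 to

$$(1,u)\in R(1/2,2^q),\qquad(u,1)\in R(2,2^q).$$

By Lemma 5 this has a rational solution with all variables in $[0,1]$. Every solution has $u=2^{-2^q}$, which takes more than $2^q$ bits as a fraction. That fraction can be computed in polynomial time from any rational decomposition of $M$. So the decomposition has $2^{\Omega(q)}$ bits. ∎

## D Theorem 3: a representing measure for cubic moments

**Proof.** Adding the two inequalities in (2) gives $\Lambda(g^2)\ge0$. So $\|g\|=\Lambda(g^2)^{1/2}$ is a seminorm on affine functions, and $|\Lambda(x_ig^2)|\le\delta\|g\|^2$. Polarization gives

$$|\Lambda(x_igh)|\le\tfrac\delta2(\|g\|^2+\|h\|^2).$$

Replace $(g,h)$ by $(cg,h/c)$ and take the infimum over $c>0$. This yields

$$|\Lambda(x_igh)|\le\delta\|g\|\|h\|.\tag{5}$$

If $\Lambda(1)=0$, then (5) with $h=1$ shows that all first and second moments vanish. A second use of (5) shows that the third moments vanish, so $\Lambda=0$. We may therefore assume $\Lambda(1)=1$.

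*Centering.* Put $\mu_i=\Lambda(x_i)$, so that $|\mu_i|\le\delta$. Let $\varepsilon=1/(18n^3)$, which is at least $2\delta\sqrt n$. Choose an orthogonal matrix $O$ such that $z=O(x-\mu)$ has diagonal second moments

$$S=\big(\Lambda(z_iz_j)\big)=\operatorname{diag}(s_1^2,\dots,s_n^2),\qquad s_i\ge0.$$

Each row of $O$ has $\ell_1$-norm at most $\sqrt n$. By (5) and Cauchy–Schwarz,

$$|\Lambda(z_igh)|\le\varepsilon\|g\|\|h\|.$$

Taking $g=z_i$ and $h=1$ gives $s_i\le\varepsilon$. The third moments $T_{ijk}=\Lambda(z_iz_jz_k)$ satisfy

$$|T_{ijk}|\le\varepsilon s_js_k\tag{6}$$

for every ordering of the indices. In particular $T_{ijk}=0$ when $s_is_js_k=0$.

It suffices to construct a finitely supported probability measure on $\|z\|_2\le1/2$ with mean zero, second moments $S$ and third moments $T$. Its image under $x=\mu+O^{\mathsf T}z$ then lies in $[-1,1]^n$.

*Decomposing the third moments.* For each ordered triple with $s_is_js_k>0$ and each pair of signs $\theta,\theta'$, define

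$$w=s_ie_i+\theta s_je_j+\theta's_ke_k,\qquad c=\frac{\theta\theta'\,T_{ijk}}{24\,s_is_js_k},\qquad\rho=\max(s_i,s_j,s_k).$$

The identity $\sum_{\theta,\theta'}\theta\theta'(A+\theta B+\theta'C)^3=24ABC$ shows that

$$T=\sum c\,w^{\otimes3}.$$

This sum has at most $4n^3$ terms. Each satisfies

$$\|w\|_2\le3\rho,\qquad|c|\le\frac{\varepsilon}{24\rho},\qquad ww^{\mathsf T}\preceq9S.$$

The second bound is (6). The third holds because $w=S^{1/2}(e_i+\theta e_j+\theta'e_k)$.

*Placing atoms.* For each term put

$$a=\frac{\operatorname{sgn}(c)\,w}{6\rho},\qquad p=288|c|\rho^3.$$

Place mass $p$ at $a$ and mass $2p$ at $-a/2$. Both points have norm at most $1/2$. This pair has first moment zero, and its other contributions are

$$\begin{aligned}
\text{mass:}\quad&3p\le36\varepsilon\rho^2\le36\varepsilon^3,\\
\text{second moments:}\quad&\tfrac32p\,aa^{\mathsf T}=12|c|\rho\,ww^{\mathsf T}\preceq\tfrac92\varepsilon S,\\
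\text{third moments:}\quad&\tfrac34p\,a^{\otimes3}=c\,w^{\otimes3}.
\end{aligned}$$

Together the pairs have third moments $T$. Their mass is at most $144n^3\varepsilon^3\le1/2$. Their second moments $S'$ satisfy $S'\preceq18n^3\varepsilon S=S$.

Write $S-S'=\sum_i\gamma_iu_iu_i^{\mathsf T}$ with unit vectors $u_i$ and $\gamma_i\ge0$. Place mass $2\gamma_i$ at each of $\pm u_i/2$. This supplies the missing second moments and changes no odd moment. The added mass is at most $4\operatorname{tr}S\le4n\varepsilon^2\le1/2$. Place the remaining mass at the origin. ∎

## E Theorem 4: the reduction to semidefinite feasibility

**Proof.** Let $t\in\{2,3\}$, $K=n^t$ and $\delta=1/(36n^4)$.

*The guess.* For $k\le K$ and $i\le n$, guess a number $d_{k,i}$. It is either zero or $m2^e$, where $m$ is a positive integer at most $2/\delta$ and $e$ is an integer written in binary. The polynomial bound on the length of $e$ is fixed in the completeness step.

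*The program.* The unknowns are functionals $\Lambda_1,\dots,\Lambda_K$ on polynomials of degree at most three. Each must satisfy (2). For every multiset $I$ of $t$ indices, require

$$M_I=\sum_{k=1}^K\Big(\prod_{i\in I}d_{k,i}\Big)\,\Lambda_k\Big(\prod_{i\in I}(1+x_i)\Big).\tag{7}$$

Each coefficient $\prod_{i\in I}d_{k,i}$ is a short integer times a power of two whose exponent has polynomial length. Lemma 5 expresses multiplication by it with polynomially many matrix inequalities. The result is an SDP instance computable in polynomial time.

*Soundness.* Suppose the program is feasible for some guess. By Theorem 3, each $\Lambda_k$ is a nonnegative combination of evaluations at points $x\in[-1,1]^n$. Each such point gives a nonnegative vector with coordinates $d_{k,i}(1+x_i)$. Equation (7) writes $M$ as a nonnegative combination of the $t$th powers of these vectors.

*Completeness.* Suppose $M\in\mathrm{CP}_{\mathbb R}$. By Carathéodory's theorem, after absorbing the weights,

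$$M=\sum_{k=1}^Kb_k^{\otimes t},\qquad b_k\ge0.$$

Fix the zero pattern of one such decomposition. For every nonzero coordinate add an unknown $b'_{k,i}$ and the equation $b_{k,i}b'_{k,i}=1$. This solvable system has polynomial size and bounded degree. By the ball theorem it has a solution with all nonzero $b_{k,i}$ in $[2^{-E},2^E]$, where $\log E$ is polynomial in the input length. Allow exponents with $|e|\le E+\log_2(2/\delta)$ in the guess.

For each nonzero $b_{k,i}$, choose $e$ with $1/\delta\le2^{-e}b_{k,i}<2/\delta$. Put $m=\lfloor2^{-e}b_{k,i}\rfloor$ and $d_{k,i}=m2^e$. Since $1/\delta$ is an integer, $m\ge1/\delta$. Hence

$$b_{k,i}=d_{k,i}(1+x_{k,i}),\qquad0\le x_{k,i}\le\delta.$$

For zero coordinates put $d_{k,i}=x_{k,i}=0$. Taking $\Lambda_k$ to be evaluation at $x_k$ satisfies (2) and (7).

So $\mathrm{SDP}\in\mathrm{NP}$ implies that $\mathrm{MIX}_2$ and $\mathrm{MIX}_3$ are in NP. By Theorem 2, membership of either problem in NP implies $\mathrm{SDP}\in\mathrm{NP}$. ∎

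## F Theorem 5: four or more observations

**Lemma 6.** *Let $t\ge4$. From rational polynomials $q_1,\dots,q_m$ of degree at most two in $d$ variables, one can compute in polynomial time a rational tensor $M$ such that $M\in\mathrm{CP}_F$ if and only if the $q_j$ have a common zero in $(F\cap[0,1])^d$.*

*Proof.* Use coordinates $(y_0,x,x')$. Let $Q$ run over the quadratic forms $y_0^2q_j(x/y_0)$ and $y_0(x_i+x_i'-y_0)$. Apply Theorem 1 to

$$Y(y_0^t)=1,\qquad Y(Q^2y_0^{t-4})=0\quad\text{for all }Q.$$

A solution in $\mathrm{CP}_F$ has a term of positive weight with $y_0>0$. Each form $Q^2y_0^{t-4}$ is nonnegative on the orthant, so every $Q$ vanishes on that term. Then $x/y_0$ is a common zero in $(F\cap[0,1])^d$. Conversely, a common zero $x$ gives the solution $(1,x,\mathbf 1-x)^{\otimes t}$, whose entries are at most 1. ∎

**Proof of Theorem 5.** A rational affine change of variables extends Lemma 6 to any rational box. With $F=\mathbb R$, the bounded quadratic systems of Section A.2 give $\exists\mathbb R$-hardness. Membership in $\exists\mathbb R$ was shown in Section 2.

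Now let $f$ be an integer polynomial, and let $\tilde f(x_0,x)$ be its homogenization. The next step is a version of the classical reduction to homogeneous equations; see [22]. Consider

$$\tilde f(x_0,x)=0,\qquad x_0^2+2z^2=1,\tag{8}$$

with all variables in $[-1,1]$.

A rational solution has $x_0\ne0$, because $1/\sqrt2$ is irrational. It therefore gives the rational zero $x/x_0$ of $f$. Conversely, suppose $f(a)=0$ with $a$ rational. The ellipse in (8) has the rational point $(1,0)$, so its rational points are dense in it. Choose one with $x_0$ small enough that $x=x_0a$ lies in the box. This solves (8).

Introducing variables for partial products of monomials makes (8) quadratic, and the new variables stay in $[-1,1]$. Lemma 6 with $F=\mathbb Q$ now reduces rational solvability of $f$ to membership in $\mathrm{CP}_{\mathbb Q}$.

For the other direction, Carathéodory's theorem over $\mathbb Q$ bounds the number of terms in (1) by $n^t$. A rational number is nonnegative exactly when it is a sum of four rational squares. So membership in $\mathrm{CP}_{\mathbb Q}$ is the rational solvability of a computable finite system of polynomial equations. Summing their squares and clearing denominators gives a single integer polynomial. ∎
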